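# PROXIMAL INFIMUM POINTS AND DOMINATION BEYOND OPEN CONES

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** ordered vector spaces, convex cones, proximal infimum, domination property, quasi-interior, Banach lattices, saddle points.

A set in an ordered vector space often has no minimal point, and vector duality therefore works with proximal infimum points, also called infimal points. They appear in the work of Nieuwenhuis [13], Tanino [15], Dolecki and Malivert [7], and Isac and Postolică [9]. The main theorem of Stamate [14, Theorem 4.3] gives their existence, together with two domination properties, for the weak order of a normal cone with nonempty interior and Daniell closure. Normality and the Daniell property are known to be superfluous; see Tanino [15], Boţ, Grad and Wanka [2], and Löhne [10]. All versions of the theorem known to us, including those used in later work such as [6], still require the strict order to be given by an open cone. This excludes the natural orders of $\ell^p$ and $L^p[0,1]$ for $p<\infty$, and that of $c_0$.

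The present paper removes the openness assumption. To an arbitrary convex pointed cone $K$ we attach the cone $D$ of the directions which are feasible at every point of $K\setminus\{0\}$. The main result, Theorem 4.2, says that $A$ has proximal infimum points if $A+K$ contains no translate of $D$, and that these points dominate $A$ if $A+K$ contains no translate of a section of $D$. For open cones both conditions reduce to the hypothesis on $A$ made in [14].

If the conclusions are required for all nonempty subsets of $A+K$, the two conditions are also necessary for the following classes: all finite-dimensional cones, closed cones, relatively open cones, face relative interiors of separable closed cones in Fréchet spaces, and quasi-interiors in Banach lattices. An example shows that they are not necessary for every cone. For the second domination property of [14] we obtain a necessary and sufficient condition with no restriction on the cone.

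For Banach lattices ordered by their quasi-interior points the criteria become explicit. In $\ell^p$ and $c_0$, every nonempty set $A$ for which $A+K$ is not dense is dominated by its proximal infimum points, with no closedness, convexity or boundedness assumption. In $L^p[0,1]$ a half-open segment may have no such point. The paper ends with an application to saddle points.

**1. Notation and first properties of proximal infimum points.** Throughout, $Z$ is a real vector space, $K\neq\{0\}$ is a convex pointed cone containing $0$, and $S=K\setminus\{0\}$. Then $S$ is convex, $S+K=S+S=S$, and $\operatorname{span}K=S-S$. We write $x\le_K y$ for $y-x\in K$. A nonempty set $E$ with $E+K=E$ is called an *upper set*.

**Definition 1.1.** *For $\emptyset\ne A\subseteq Z$ put*
$$INF\,A=Z\setminus(A+S),\qquad INF_1A=\{p\in INF\,A:\ p+S\subseteq A+S\},$$
*and $MIN\,A=A\cap INF\,A$. The elements of $INF_1A$ are the proximal infimum points of $A$. We say that $A$ has the property*

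1. $(P)$ *if* $A\subseteq INF_1A+K$;
2. $(P_1)$ *if $INF_1A\ne\emptyset$ and* $INF\,A=INF_1A-K$.

These notions come from [14], but we do not adjoin $\pm\infty$ to $Z$. The hypothesis $INF\,A\neq\{-\infty\}$ of that paper thus reads $INF\,A\ne\emptyset$. All the notions commute with translations, and one always has $MIN\,A\subseteq INF_1A$ and $INF_1A-K\subseteq INF\,A$. We put $SUP_1A=-INF_1(-A)$ and $MAX\,A=-MIN(-A)$. Every result below has a counterpart for suprema, obtained by a change of sign.

**Definition 1.2.** *For $h,k\in S$ put*
$$T_h=S+\mathbb Rh,\qquad D=\bigcap_{h\in S}T_h,\qquad D_k=D\cap(k-S).$$
*The sets $D_k$ are the sections of $D$.*

**Remark 1.1.** The set $T_h$ is a convex cone containing $K$ and $-h$. We have $d\in T_h$ if and only if $d+nh\in S$ for all large $n$, and if and only if $h+td\in S$ for all small $t\ge0$. Hence $D$ is a convex cone and $K\subseteq D\subseteq\operatorname{span}K$. The equality $D=Z$ means that $S$ is algebraically open. The equality $D=\operatorname{span}K$ means that $S$ is relatively algebraically open.

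The next proposition adapts the classical argument for open cones, in which one stops at the first point where a segment leaves $A+S$ (see [10], [15]).

**Proposition 1.1.** *Let $u\in A+S$, $y\notin A+S$ and $y-u\in D$. Then the segment joining $u$ and $y$ meets $INF_1A$.*

**Proof.** Put $U=A+S$ and $d=y-u$. If $x=a+h$ with $a\in A$ and $h\in S$, then $x+td\in U$ for all small $t\geq0$, because $d\in T_h$. Let
$$\tau=\inf\{t\in[0,1]:\ u+td\notin U\},\qquad p=u+\tau d.$$
The preceding observation gives $\tau>0$ and $p\notin U$. Given $h\in S$, choose $t\in(0,\tau]$ with $h+td\in S$. Then
$$p+h=(p-td)+(h+td)\in U+S=U.\qquad\square$$

**2. Obstructions to the domination property.** We now construct the sets needed for the converse statements. A subspace $L$ is *order convex* if $x\le_K p\le_K y$ and $x,y\in L$ imply $p\in L$. Examples are $\operatorname{span}K$ and, for $k\in S$,
$$L_k=\{z:\ -nk\le_K z\le_K nk\ \text{ for some } n\}.$$

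**Definition 2.1.** *Let $k\in S$ and let $L$ be an order convex subspace. A set $G$ is a $(k,L)$-obstruction if*

(i) $k\in G\subseteq D\cap L$;

(ii) *for every $g\in G$ there is $t>0$ with* $g-tk\in G$;

(iii) *every $p\in L$ with $p+S\subseteq G+S$ belongs to $G$.*

**Proposition 2.1.** *Let $G$ be a $(k,L)$-obstruction.*

1. *If $L=\operatorname{span}K$, then $INF_1G=\emptyset$.*
2. *The set $A=G\cap(2k-S)$ is a nonempty subset of $D_{2k}$ without the property $(P)$.*

**Proof.** 1. Let $p\in INF_1G$. Since $p+k\in G+S\subseteq L$, we have $p\in L$. By (iii) and (ii), $p\in G\subseteq G+S$, a contradiction.

2. Clearly $k\in A\subseteq D_{2k}$. If $A$ has $(P)$, there is $p\in INF_1A$ with $p\le_K k$. From $p+k\in A+S$ we get $g-k\le_K p$ for some $g\in G$. Thus $p\in L$, and (iii) gives $p\in G$. Choose $t>0$ with $p-tk\in G$. Since
$$2k-(p-tk)=(k-p)+(1+t)k\in S,$$
we have $p-tk\in A$. Hence $p\in A+S$, a contradiction. $\square$

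The next proof uses the scalarizing functions of Gerth and Weidner [8]. The idea of shifting constraints by amounts tending to zero, so that locally only finitely many of them matter, is borrowed from polyhedral renorming (see [4]).

**Proposition 2.2.** *If $k\in S$ and $\dim L_k<\infty$, then a $(k,L_k)$-obstruction exists.*

**Proof.** Write $L=L_k$. Choose a basis $(e_i)$ of $L$ with $-k\le_K e_i\le_K k$, and give $L$ the corresponding $\ell^1$ norm. Then $-\|z\|k\le_K z\le_K\|z\|k$ for $z\in L$. For $h\in S$ and $z\in L$ define
$$q_h(z)=\sup\{t\in\mathbb R:\ z-tk\in T_h\},\qquad q(z)=\inf_{h\in S}q_h(z).$$
These values lie in $[-\|z\|,+\infty]$. We have $q_h(k)\geq1$, $q_h(z+tk)=q_h(z)+t$, and
$$z'-z\in T_h\ \Longrightarrow\ q_h(z)\le q_h(z').\tag{1}$$
Consequently $q_h(z')\le q_h(z)+\|z'-z\|$ for all $z,z'\in L$, and the same inequality holds for $q$.

It follows that, for each integer $j\geq1$, the set
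$$B_j=\{z\in L:\ \|z\|\le j,\ q(z)\le0\}$$
is compact and is covered by the open sets $\{q_h<2^{-j}\}$, $h\in S$. Let the finite set $N_j\subseteq S$, possibly empty, index a subcover. Put
$$G=\{z\in L:\ q_h(z)>2^{-j}\ \text{ for all } j\ge1 \text{ and } h\in N_j\}.$$

The set $G$ contains $k$ and meets no $B_j$, so $q>0$ on $G$. Since $q_h(z)>0$ implies $z\in T_h$, we obtain (i).

Let $g\in G$ and $0<2\delta<q(g)$. For $0<t<\delta$, the point $g-tk$ satisfies all the defining inequalities of $G$ with $2^{-j}\le\delta$. Only finitely many inequalities remain, and they also hold when $t$ is small. This proves (ii).

Finally, let $p\in L$ and $p+S\subseteq G+S$. For $h\in N_j$ write $p+h=g+s$ with $g\in G$ and $s\in S$. Then $p-g\in T_h$, so (1) gives $q_h(p)\ge q_h(g)>2^{-j}$. This proves (iii). $\square$

In infinite dimensions we use the following uniformity condition.

**(U)** *If $p\in Z$, $k\in S$, and each $T_h$ with $h\in S$ contains a term of the sequence $(p-k/m)_{m\ge1}$, then $D$ contains a term of this sequence.*

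**Proposition 2.3.** *If (U) holds, then for every $k\in S$ the set $G=D+(0,\infty)k$ is a $(k,\operatorname{span}K)$-obstruction.*

**Proof.** Conditions (i) and (ii) are clear. Let $p+S\subseteq G+S$. For $h\in S$ write $p+h=d+tk+s$ with $d\in D$, $t>0$ and $s\in S$. Then $p-tk=d+s-h\in T_h$, so $p-k/m\in T_h$ for $m\geq1/t$. By (U), $p\in G$. $\square$

**Proposition 2.4.** *Condition (U) holds if $S$ is relatively algebraically open. It also holds if $K$ meets every line in a closed set.*

**Proof.** In the first case every $T_h$ equals $D$. This covers half-lines, so in the second case we may assume $\dim\operatorname{span}K\geq2$.

We claim that then $D=K$. Suppose $d\in D\setminus K$, and choose $s\in S\setminus\mathbb Rd$. The set $\{t\ge0: s+td\in K\}$ is a closed interval. It is bounded, since otherwise $d+s/t\in K$ for all $t>0$ and hence $d\in K$. If $\tau$ is its maximum, then $h=s+\tau d\in S$ and $d\notin T_h$, a contradiction.

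Now let $p,k$ satisfy the hypothesis of (U). Then $p\in D=K$. If $p=0$, then $-k$ lies in every $T_h$, so $p-k\in D$. If $p\in S$, we take $h=p$ and find positive integers $m,n$ with $(n+1)p-k/m\in S$. Thus $p-k/(m(n+1))\in D$. $\square$

**3. Topological properties of the cone $D$.** In this section $Z$ is a Fréchet space and $C\ne\{0\}$ is a closed convex pointed cone. The smallest face of $C$ containing $h\in C$ is the convex cone
$$F(h)=\{c\in C:\ nh-c\in C\text{ for some }n\}.$$
Following Díaz Millán and Roshchina [5], the *face relative interior* of $C$ is
$$\operatorname{fri}C=\{h\in C:\ \operatorname{cl}F(h)=C\}.$$
It equals $\operatorname{Int}C$ when the latter is nonempty. If $Z$ is a Banach lattice and $C=Z_+$, it is the set of *quasi-interior points*, that is, of those $h\ge0$ whose principal ideal $Z_h$ is dense. In a lattice, $\le$ without an index denotes the lattice order.

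We assume $\operatorname{fri}C\neq\emptyset$ and take $S=\operatorname{fri}C$. Since $F(0)=\{0\}$ and $F(h)\subseteq F(h+c)$ for $c\in C$, we have $0\notin S$ and $S+C=S$. Hence $K=S\cup\{0\}$ is a convex pointed cone, and $T_h=C+\mathbb Rh$.

**Proposition 3.1.** *Suppose that $C$ is separable, or that $Z$ is a Banach lattice and $C=Z_+$. Let $(d_m)$ be a sequence such that each $T_h$, $h\in S$, contains one of its terms. Then there are an index $m$ and nonempty relatively open subsets $O_1,\dots,O_r$ of $C$ such that*
$$d_m+O_1+\dots+O_r\subseteq C.\tag{2}$$
*For this index $d_m\in D$. In particular, (U) holds.*

**Proof.** There are nonempty relatively open sets $V_1,V_2,\ldots\subseteq C$ such that a point $h\in C$ belongs to $S$ whenever $F(h)$ meets every $V_i$. In the separable case take a countable base of $C$. In the lattice case fix $k\in S$ and take $V_i=\{c\in C:\|c-k\|<1/i\}$. If $F(h)$ meets all these sets, then the ideal $\operatorname{cl}Z_h$ contains $k$ and therefore equals $Z$.

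Let $\rho$ be a complete invariant metric for $Z$, and put
$$W_i=\{tv:\ t>0,\ v\in V_i,\ \rho(tv,0)<2^{-i}\}.$$
Each $W_i$ is relatively open in $C$ and has $0$ in its closure. The product $W=\prod_iW_i$ is therefore nonempty and completely metrizable.

As in the usual construction of quasi-relative interior points [1], we sum a series. The series $\sigma(w)=\sum_iw_i$ converges uniformly on $W$ and defines a continuous map into $C$. Since $\sigma(w)-w_i\in C$, the cone $F(\sigma(w))$ contains $w_i$ and so meets $V_i$. Thus $\sigma(W)\subseteq S$.

By hypothesis, the closed sets $\{w\in W: d_m+n\sigma(w)\in C\}$, $m,n\ge1$, cover $W$. By Baire's theorem, one of them contains a set
$$O_1'\times\dots\times O_r'\times\prod_{i>r}W_i,$$
where each $O_i'$ is nonempty and open in $W_i$. The sum $\sum_{i>r}w_i$ can be made arbitrarily close to $0$, and $C$ is closed. Hence (2) holds with $O_i=nO_i'$.

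Let $h\in S$. Since $F(h)$ is dense in $C$, we can choose $o_i\in O_i\cap F(h)$. Then $Nh-\sum_i o_i\in C$ for some $N$, and (2) gives $d_m+Nh\in C$. Thus $d_m\in T_h$ for every $h\in S$. $\square$

**Proposition 3.2.** *Let $Z$ be a Banach lattice, $C=Z_+$, and $I=\bigcap_{h\in S}Z_h$.*

1. $D=\{d:\ d^-\in I\}=I+Z_+$.
2. *A vector $x$ belongs to $I$ if and only if $\{y\in Z_x:\|y\|\le1\}$ is order bounded in $Z$.*
3. *If the norm is order continuous, then $I$ is the linear span of the atoms of $Z$.*

**Proof.** 1. We have $d\in T_h$ if and only if $d\ge-nh$ for some $n$, that is, if and only if $d^-\in Z_h$.

2. We may assume $x\geq0$. Let $x\in I$. Proposition 3.1, applied to the constant sequence $-x$, gives sets $O_i$ such that $x\le o_1+\dots+o_r$ for all $o_i\in O_i$. Fix $v_i\in O_i$ and put $v=\sum_i v_i$. There is $\delta>0$ such that $(v_i-y)^+\in O_i$ for all $i$ whenever $\|y\|\le\delta$. For such $y$ we have $x\le r(v-y)^+$, so $x$ is disjoint from $(y-v)^+$. If also $y\in Z_x$, then $(y-v)^+\in Z_x$, and hence $(y-v)^+=0$. Thus $|y|\le v$ for all $y\in Z_x$ with $\|y\|\le\delta$.

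Conversely, suppose $|y|\le v$ for all $y\in Z_x$ with $\|y\|\leq1$. Enlarging $v$, we may assume $x\le v$. Let $h\in S$. Since $Z_h$ is dense, there is $n$ with $\|(v-nh)^+\|<1/2$. Suppose that $y=(x-2nh)^+$ is nonzero. Then $y\in Z_x$, and so
$$y/\|y\|\le v\le2(v-nh)^++(2nh-v)^+.$$
Since $y\le(v-2nh)^+$, the vector $y$ is disjoint from the last term. Therefore $y/\|y\|\le2(v-nh)^+$, which contradicts the choice of $n$. Hence $x\le2nh$, and $x\in I$.

3. An atom generates a one-dimensional ideal, so it belongs to $I$ by 2. Now let $x\in I$. Order bounded disjoint sequences are norm null when the norm is order continuous [12, Theorem 2.4.2]. By 2, the ideal $Z_x$ therefore contains no infinite disjoint family of nonzero vectors. An Archimedean vector lattice with this property is lattice isomorphic to some $\mathbb R^n$ [11, §26]. So $x$ is a linear combination of atoms of $Z_x$, and these are atoms of $Z$. $\square$

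**4. Existence and domination theorems.** We first recall the known result. In [14] it is proved for a locally convex space and a normal cone with Daniell closure.

**Theorem 4.1.** ([15]; [10, Chapter 1]) *Let $C$ be a convex pointed cone with nonempty interior in a nonzero topological vector space, and let $K=\operatorname{Int}C\cup\{0\}$. Then every nonempty set $A$ with $INF\,A\ne\emptyset$ has the properties $(P)$ and $(P_1)$.*

We say that $K$ satisfies **(H)** if at least one of the following holds:

- (H1) $\operatorname{span}K$ is finite-dimensional;
- (H2) $K$ meets every line in a closed set;
- (H3) $S$ is relatively algebraically open;
- (H4) $Z$ is a Fréchet space and $S=\operatorname{fri}C$ for a separable closed convex pointed cone $C$;
- (H5) $Z$ is a Banach lattice and $S$ is the set of its quasi-interior points.

The following is our main result. For a single set $A$ it is applied with $E=A+K$.

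**Theorem 4.2.** *Let $K\ne\{0\}$ be a convex pointed cone in a real vector space $Z$, and let $E$ be an upper set.*

1. *If $E$ contains no translate of $D$, then $INF_1A\neq\emptyset$ for every nonempty $A\subseteq E$.*
2. *If $E$ contains no translate of any section $D_k$, $k\in S$, then every nonempty $A\subseteq E$ has $(P)$.*
3. *Every nonempty $A\subseteq E$ has $(P_1)$ if and only if $D=Z$ and $E\ne Z$.*
4. *If $K$ satisfies (H), then the converses of 1 and 2 are true.*

**Proof.** For a nonempty $A\subseteq E$ write $U=A+S$. Then $U=U+S\subseteq E$.

1. Take $u\in U$. There is $d\in D$ with $u+d\notin E$, and Proposition 1.1 applies.

2. Let $a\in A$. If $a\notin U$, then $a\in MIN\,A\subseteq INF_1A$. Otherwise $a=u+k$ with $u\in U$ and $k\in S$. Choose $d\in D_k$ with $u+d\notin E$. Both $u$ and $u+d$ lie in the convex set $a-S$. By Proposition 1.1, this set meets $INF_1A$.

3. Let $D=Z$ and $E\neq Z$. Then $INF_1A\ne\emptyset$ by 1, and $Z=S-S$. Given $z\in INF\,A$ and $a\in A$, write $z-a=s_1-s_2$ with $s_1,s_2\in S$. The point $u=a+s_1=z+s_2$ belongs to $U$. The segment joining $u$ and $z$ lies in $z+K$, and it meets $INF_1A$ by Proposition 1.1. This proves $(P_1)$.

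Conversely, suppose that all nonempty subsets of $E$ have $(P_1)$. Then $E\ne Z$, because $INF_1Z=\emptyset$. After a translation we may assume $K\subseteq E$. Since $INF_1\{0\}\subseteq S-S$, the property $(P_1)$ for $\{0\}$ gives $Z\setminus S\subseteq S-S$. Hence $Z=S-S$.

Now let $h,k\in S$ and $A=(0,\infty)k$. The set $U=A+S$ is invariant under multiplication by positive numbers. If $h\notin U$, then $(P_1)$ provides $p\in INF_1A$ with $p\in h+K\subseteq S$. But then $2p\in p+S\subseteq U$, so $p\in U$, a contradiction. Thus $h-tk\in S$ for some $t>0$, that is, $-k\in T_h$. It follows that $T_h\supseteq S-S=Z$ for every $h\in S$.

4. Under (H1), Proposition 2.2 gives a $(k,L_k)$-obstruction for every $k\in S$. Moreover, $L_k=\operatorname{span}K$ when $k$ is the sum of a basis of $\operatorname{span}K$ chosen in $S$. Under (H2)–(H5), condition (U) holds by Propositions 2.4 and 3.1. Proposition 2.3 then gives a $(k,\operatorname{span}K)$-obstruction for every $k\in S$.

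In all cases, Proposition 2.1 shows that $D$ has a nonempty subset without proximal infimum points, and that every section of $D$ has a nonempty subset without $(P)$. If $E$ contains a translate of $D$, or of a section, then it contains a translate of the corresponding subset. $\square$

In particular, we can determine all the cones for which the statement of Theorem 4.1 remains true without change.

**Corollary 4.1.** *For an arbitrary convex pointed cone $K\ne\{0\}$ the following are equivalent:*

1. *$S$ is algebraically open;*
2. *every nonempty $A$ with $INF\,A\ne\emptyset$ has $(P)$ and $(P_1)$;*
3. *every nonempty $A$ with $INF\,A\ne\emptyset$ has a proximal infimum point.*

**Proof.** Let $D=Z$ and $INF\,A\neq\emptyset$. Then $E=A+K\ne Z$. Since $D_k+K=Z$, the set $E$ contains no translate of $D_k$, and Theorem 4.2 gives 2. Clearly 2 implies 3.

If 1 fails, take $A=T_h\neq Z$ for a suitable $h\in S$. Then $A+S=T_h$, so $INF\,A\ne\emptyset$. Since $p+h\in T_h$ implies $p\in T_h$, we have $INF_1A=\emptyset$. $\square$

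For other cones, then, the hypothesis $INF\,A\neq\emptyset$ has to be replaced. In the setting of Theorem 4.1 it is equivalent to $\operatorname{cl}(A+C)\ne Z$. In this form it is sufficient for $(P)$ in many spaces whose positive cone has no interior. We write $Fr$ for the boundary.

**Theorem 4.3.** *Let $Z\neq\{0\}$ be a Banach lattice whose set $S$ of quasi-interior points is nonempty. Let $K=S\cup\{0\}$, and let $I$ be the ideal of Proposition 3.2.*

1. *For an upper set $E$ the following are equivalent: all nonempty subsets of $E$ have proximal infimum points; all of them have $(P)$; $E$ contains no translate of $I$.*
2. *All nonempty sets which are bounded below in the lattice order have $(P)$ if and only if $I\ne\{0\}$. If $I=\{0\}$, then $INF_1\{tk:0<t\le1\}=\emptyset$ for every $k\in S$.*
3. *All nonempty sets $A$ with $\operatorname{cl}(A+Z_+)\ne Z$ have $(P)$ if and only if $I$ is dense. In that case these sets also satisfy*
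$$\operatorname{Int}(INF\,A)\subseteq INF_1A-S\subseteq INF\,A,\tag{3}$$
$$Fr\big(\operatorname{cl}(A+Z_+)\big)\subseteq\operatorname{cl}(INF_1A).\tag{4}$$

**Proof.** 1. Put $I_+=I\cap Z_+$. Each of the sets $I$ and $D_k$ lies between $-I_+$ and $D$. If $z-I_+\subseteq E$ and $h\in S$, then
$$z+h+D=z-I_++(h+Z_+)\subseteq E+S\subseteq E.$$
So it is equivalent for $E$ to contain a translate of $I$, of $D$, or of some $D_k$. Theorem 4.2 gives the assertion.

2. The upper set $z+Z_+$ contains no line, so it contains a translate of $I$ exactly when $I=\{0\}$. Now apply 1.

If $I=\{0\}$, then $D=Z_+$. By Propositions 3.1, 2.3 and 2.1, the set $G=Z_++(0,\infty)k$ has no proximal infimum point. Since $G+S=\{tk:0<t\leq1\}+S$, the segment has none either.

3. Suppose that $I$ is not dense. Then $D$ is not dense, because $d_n\to-x$ with $x\ge0$ implies $d_n^-\to x$. By 1, the upper set $D$ has a nonempty subset $A$ without $(P)$, and $A+Z_+\subseteq D$ is not dense.

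Suppose now that $I$ is dense. Let $E=\operatorname{cl}(A+Z_+)=\operatorname{cl}(A+S)$ be different from $Z$. This closed upper set contains no translate of $I$, so $A$ has $(P)$.

To prove (3), let $z\in\operatorname{Int}(INF\,A)=Z\setminus E$. Choose $k\in S$ so small that $z'=z+k\notin E$. Since $A+S+Z_+=A+S$, there is $u\in A+S$ with $u\ge z'$. If $x_n\in I$ and $x_n\to u-z'$, then the vectors $x_n^+\wedge(u-z')$ lie in $I$ and have the same limit. Hence there is $x\in I$ with $u-x\ge z'$ and $u-x\notin E$. By Proposition 1.1, the segment joining $u$ and $u-x$ contains some $p\in INF_1A$. Then $p\ge z+k$, so $p-z\in S$. The second inclusion in (3) always holds.

To prove (4), let $B$ be an open ball centred at a point of $Fr\,E$. It contains a point $u\in A+S$, and the nonempty open set $B\setminus E$ meets $u+I$. By Proposition 1.1, $B$ meets $INF_1A$. $\square$

The positive cone of a Banach lattice is Daniell exactly when the norm is order continuous. If it also has an interior point $k$, then $Z=Z_k=I$, and the proof of Proposition 3.2 shows that $\dim Z<\infty$. Among Banach lattices, the theorem of [14] thus covers only the finite-dimensional ones. Proposition 3.2 and Theorem 4.3 settle the case of a Daniell cone with quasi-interior points.

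**Corollary 4.2.** *In the setting of Theorem 4.3, suppose that $Z_+$ is Daniell.*

1. *Every nonempty set which is bounded below has $(P)$ if and only if $Z$ has an atom.*
2. *Every nonempty $A$ with $\operatorname{cl}(A+Z_+)\ne Z$ has $(P)$ if and only if the atoms span a dense subspace.*

**Remark 4.1.** The ideal $I$ is dense in $c_0$ and in $\ell^p$, and it is zero in $L^p[0,1]$, for $1\le p<\infty$. It is also dense in $C_0(\Omega)$ for every $\sigma$-compact locally compact Hausdorff space $\Omega$. Indeed, there $S$ consists of the strictly positive functions, so $I$ contains all functions with compact support. By Theorem 4.2, relation (3) cannot be strengthened to $(P_1)$ for all the sets considered unless $S$ is algebraically open.

**Example 4.1.** Existence and domination have different criteria already in $\mathbb R^3$. Let
$$Q=\{(x,y,0):\ x\le2y,\ y\le2x\},\qquad K=(0,\infty)^3\cup Q.$$
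For $h\in(0,\infty)^3$ we have $T_h=\mathbb R^3$. For $h\in Q\setminus\{0\}$ we have $T_h=\{z>0\}\cup(Q+\mathbb Rh)$. Taking $h$ on the two edges of $Q$, we find $D=\{z>0\}\cup Q$. Thus $K$ contains no translate of $D$, whereas $D_k\subseteq Q\subseteq K$ for $k\in Q\setminus\{0\}$. By Theorem 4.2, every nonempty subset of $K$ has proximal infimum points, but some such subset fails $(P)$.

**Example 4.2.** Hypothesis (H) cannot be omitted from Theorem 4.2. In fact, $\operatorname{fri}C$ cannot be replaced in (H4) by
$$\operatorname{qi}C=\{h\in C:\ C+\mathbb Rh\text{ is dense}\},$$
which, when nonempty, is the quasi-relative interior of [1].

Let $c$ be the Banach space of convergent sequences. Consider the separable Fréchet space
$$Z=\{(x,y,g)\in c\times c\times\mathbb R^{\mathbb N\times\mathbb N}:\ \lim x=\lim y\},$$
and let $\ell(x,y,g)$ denote the common limit. Put
$$C=\{(x,y,g):\ x_n^+\le g_{nj}\le y_n\ \ \forall n,j\},$$
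$$S=\{(x,y,g):\ x_n^+<g_{nj}<y_n\ \ \forall n,j,\ \ \ell(x,y,g)>0\}.$$
Then $C$ is a closed convex pointed cone, $S\ne\emptyset$ and $S+C=S$. We take $K=S\cup\{0\}$ and the upper set $E=\{\ell\geq0\}$.

Let $\Gamma_m$ be the cone of bounded nonnegative nondecreasing sequences which vanish at the indices $n<m$. Let $\chi_m\in\Gamma_m$ be the indicator of $\{n:n\ge m\}$. For $\xi\in\Gamma_1$ put $J\xi=(\xi,\xi,(\xi_n)_{n,j})$. Then $J\xi\in C$ and $\ell(J\xi)=\|\xi\|_\infty$. For every $h=(x,y,g)\in S$ there are $N$ and $\varepsilon>0$ such that
$$\xi\in\Gamma_N,\ \|\xi\|_\infty\le\varepsilon\ \Longrightarrow\ h-J\xi\in S.\tag{5}$$
Indeed, take $\varepsilon=\ell(h)/2$, and take $N$ such that $x_n>\varepsilon$ for $n\ge N$.

*First, $S=\operatorname{qi}C$.* At a point of $C\setminus S$, one of the functionals $g_{nj}$, $g_{nj}-x_n$, $y_n-g_{nj}$, $\ell$ vanishes. They are nonzero, continuous and nonnegative on $C$, so such a point is not in $\operatorname{qi}C$.

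Let $h\in S$. The closed convex cone $M=\operatorname{cl}(C+\mathbb Rh)$ contains all $(0,0,g')$ with $g'$ finitely supported, hence all $(0,0,g')$. The projection of $C$ on the first two factors is given by the inequalities $x_n^+\le y_n$, which $h$ satisfies strictly. So $M$ also contains all $(x',y',0)$ with $x',y'$ finitely supported. By (5), it contains $\pm J\chi_N$. These vectors span a dense subspace, so $M=Z$.

*Second, $D\subseteq E$.* Let $d=(x',y',g')$ with $\ell(d)<0$, and fix $n$ with $y_n'<0$. We can choose $h=(x,y,g)\in S$ with $x_n=0$, $y_n=1$, and with any prescribed sequence $(g_{nj})_j$ in $(0,1)$. If $g'_{nj}\le y_n'/2$ for infinitely many $j$, let $g_{nj}\to0$. Then for each $t>0$ we have $g_{nj}+tg'_{nj}<0$ for some $j$. Otherwise let $g_{nj}\to1$. Then for each $t>0$ we have $g_{nj}+tg'_{nj}>1+ty'_n$ for large $j$. In both cases $d\notin T_h$.

*Third, every nonempty $A\subseteq E$ has $(P)$.* We use a descent in the manner of Brézis and Browder [3]. Put $U=A+S\subseteq E$ and let $a\in A$. If $a\notin U$, then $a\in INF_1A$. Otherwise $a=u_0+s$ with $u_0\in U$ and $s\in S$. Given $u_{m-1}\in U$, let
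$$r_m=\sup\{\|\xi\|_\infty:\ \xi\in\Gamma_m,\ u_{m-1}-J\xi\in U\}\le\ell(u_{m-1}).$$
Choose $\xi_m\in\Gamma_m$ with $\|\xi_m\|_\infty\ge r_m/2$ and $u_m=u_{m-1}-J\xi_m\in U$. Then $\sum_m\|\xi_m\|_\infty\le\ell(u_0)$. Hence $r_m\to0$, and the sums $\eta_m=\sum_{i\ge m}\xi_i\in\Gamma_m$ tend to $0$.

The point $p=u_{m-1}-J\eta_m$ does not depend on $m$. For $h\in S$ and large $m$, (5) gives
$$p+h=u_{m-1}+(h-J\eta_m)\in U.$$
If $p$ belonged to $A+S$, then (5) would give $\varepsilon>0$ with $u_{m-1}-J(\eta_m+\varepsilon\chi_m)\in U$ for all large $m$. This would force $r_m\ge\varepsilon$, which is false. Thus $p\in INF_1A$ and $a-p=s+J\eta_1\in S$.

Both converses therefore fail for this cone.

**5. An application to saddle points.** We finish by extending the assertion on exact saddle points in [14, Theorem 5.1] to cones which need not be open. Let $X,Y$ be nonempty sets and $f:X\times Y\to Z$. A pair $(x_0,y_0)$ is a *saddle point* of $f$ if
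$$f(x_0,y_0)\in MAX\,f(x_0,Y)\cap MIN\,f(X,y_0).$$
Put
$$\Phi=\bigcup_{x\in X}SUP_1f(x,Y),\qquad \Psi=\bigcup_{y\in Y}INF_1f(X,y).$$

**Theorem 5.1.** *Let $K\neq\{0\}$ be a convex pointed cone and let $(x_0,y_0)$ be a saddle point of $f$. Suppose that neither $\Phi+K$ nor $-\Psi+K$ contains a translate of a section of $D$. Then there are $\alpha\in INF_1\Phi$ and $\beta\in SUP_1\Psi$ with*
$$\alpha\le_K f(x_0,y_0)\le_K\beta.$$
*In the setting of Theorem 4.3 with $I$ dense, it suffices that neither $\Phi+Z_+$ nor $\Psi-Z_+$ be dense.*

**Proof.** Since $MIN\,A\subseteq INF_1A$ and $MAX\,A\subseteq SUP_1A$ for every nonempty $A$, the value $f(x_0,y_0)$ belongs to $\Phi\cap\Psi$. The sets $\Phi$ and $-\Psi$ have $(P)$ by Theorem 4.2, or by Theorem 4.3 in the lattice case. Applying this property at $f(x_0,y_0)$ and at $-f(x_0,y_0)$ gives $\alpha$ and $\beta$. $\square$
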